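\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\Err}{\mathrm{Err}}

\title{Extending Rademacher and VC Bounds to Correlated\\ High-Dimensional Samples through Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning from dependent data concerns examples collected along a trajectory or on a network. The known extensions of Rademacher and VC bounds to this setting measure dependence in total variation, through mixing coefficients or Dobrushin's condition. For high-dimensional observations these coefficients can be trivial even when every correlation is tiny. We replace them by curvature. Let the joint density of the $n$ examples be $e^{-V}$, with $K\preceq\nabla^2V\preceq L$, and put $\kappa=L/K$. For Gaussian samples we prove that the expected generalization error of \emph{every} class equals its centered Rademacher complexity up to a factor $O(\sqrt\kappa)$. For general $V$ we prove that a class of VC dimension $d$ has error $O(\sqrt{\kappa d/n})+\widetilde O(\kappa^2d/n)$. The bounds do not depend on the dimension of the observations and require no continuity of the loss. The factor $\sqrt\kappa$ in the Gaussian upper bound and the term $\sqrt{\kappa d/n}$ are optimal. Finally, we show that a lower curvature bound alone does not give uniform convergence, even with standard Gaussian marginals.
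\end{abstract}

\section{Introduction}

Training examples are often dependent. Successive states of a dynamical system, readings of nearby sensors and features of linked users all influence one another. Each example may also have many coordinates. This raises a basic question: does the complexity of a hypothesis class still control generalization when the examples are both correlated and high-dimensional?

For independent examples, the classical answer has two ingredients \cite{BM}. Symmetrization bounds the expected error by the Rademacher complexity, and McDiarmid's inequality adds a confidence term. Symmetrization is the more fragile of the two. It exchanges individual examples with those of a second sample, and under dependence such an exchange alters the joint law.

Existing work repairs the argument by assuming that the sample is nearly independent in total variation. For time series this is $\beta$-mixing \cite{Yu,MR}. For networks, Dagan, Daskalakis, Dikkala and Jayanti \cite{DDDJ} proved a Gaussian complexity bound under a strengthening of Dobrushin's condition, and sharp VC rates under Dobrushin's condition itself were obtained recently \cite{Dob26}. Total variation, however, accumulates over coordinates. Two Gaussian vectors with any fixed nonzero coordinatewise correlation can be distinguished almost perfectly from an independent pair once their dimension is large. These theorems therefore give no dimension-free bound even for linear autoregression with Gaussian noise, although autoregression on a network is a motivating model in \cite{DDDJ}. To our knowledge, it has remained open whether a spectral condition on such a model suffices for a dimension-free Rademacher or VC bound.

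We show that it does. Our starting point is the work of Wang, Bai, Yang and Xu \cite{WBYX} on domain generalization. They split the error into a sample-level and a distribution-level part, and control the fluctuations of the latter by the transport inequality that follows from $\mathrm{CD}(K,\infty)$ curvature. Their domains are drawn independently, and their curvature belongs to the space of one example. We impose curvature on the joint law of the whole sample and create the two levels by repeatedly redrawing half of it. Each redrawing costs a constant multiple of the Rademacher complexity. Curvature bounds the number of redrawings after which the distribution-level part is negligible, and this number does not depend on the dimension.

Our contributions are the following.
\begin{itemize}
\item We prove a two-sided symmetrization inequality for correlated Gaussian samples. It holds for every class, has no logarithmic loss, and has the optimal factor $\sqrt\kappa$ in its upper bound.
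\item For all strongly log-concave and log-smooth joint laws, we prove a dimension-free VC bound with optimal leading term. We also obtain a Rademacher bound in which the VC dimension appears only through its logarithm.
\item We show that the upper bound on the Hessian cannot be dropped, by constructing a positively curved Gaussian sample on which a class of VC dimension $O(\log n)$ has error close to one.
\end{itemize}

\section{Preliminaries}

This section fixes notation and recalls the bounds that we extend.

\subsection{Rademacher Complexity for Independent Samples}

Let $X=(X_1,\dots,X_n)\in(\R^N)^n$ have law $P$. For $B\subseteq[n]$, let $P_B$ be the law of $X_B=(X_i)_{i\in B}$. The test distribution is $\mu=\frac1n\sum_iP_i$, and $\mu f=\int f\,d\mu$. Throughout, $\F$ is a countable class of Borel functions $\R^N\to[0,1]$, such as the losses of a hypothesis class. The letters $c,C$ denote positive absolute constants.

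Let $\sigma$ be uniform on $\{\pm1\}^n$ and independent of $X$. Write
\[
\bar f(x)=\frac1n\sum_{i=1}^nf(x_i),\qquad \bar f_\sigma(x)=\frac1n\sum_{i=1}^n\sigma_if(x_i).
\]
The generalization error is $\Err(\F)=\sup_{f\in\F}|\bar f(X)-\mu f|$. The Rademacher complexity and its centered version are
\[
\Rad_n(\F)=\E\sup_{f\in\F}|\bar f_\sigma(X)|,\qquad
\Rad_n^\circ(\F)=\E\sup_{f\in\F}\big|\bar f_\sigma(X)-\E[\bar f_\sigma(X)\mid\sigma]\big|.
\]
They differ by at most $n^{-1/2}$ when all $P_i$ are equal. If $\F$ has pseudo-dimension at most $d$, where $d\ge1$, then $\Rad_n(\F)\le C\sqrt{d/n}$ for every $P$. For binary classes, pseudo-dimension is VC dimension.

\begin{Theorem}[Independent Samples \cite{BM,BLM}]\label{thm:iid}
If the $X_i$ are independent, then $\frac12\Rad_n^\circ(\F)\le\E\,\Err(\F)\le2\Rad_n(\F)$. With probability at least $1-\delta$,
\[
\Err(\F)\le\underbrace{2\Rad_n(\F)}_{\text{Complexity term}}+\underbrace{\sqrt{\frac{\ln(1/\delta)}{2n}}}_{\text{Confidence term}}.
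\]
\end{Theorem}

\subsection{Basic Definitions and Known Bounds for Dependent Samples}

The influence $I_{j\to i}$ is the largest total variation distance between the conditional laws of $X_i$ given two configurations of the other examples that differ only at $j$. Dobrushin's condition is $\max_i\sum_{j\ne i}I_{j\to i}<1$. The log-influence coefficient of \cite{DDDJ} is a more restrictive analogue based on likelihood ratios.

\begin{Theorem}[Weakly Dependent Samples {\cite[Theorem 5.3]{DDDJ}}]
Suppose that the $P_i$ are equal and the log-influence coefficient is at most a fixed number below $1/2$. Then $\E\,\Err(\F)$ is at most a constant times the Gaussian complexity of $\F$ under $P$, which is $\Rad_n(\F)$ with standard normal variables in place of the signs.
\end{Theorem}

For VC classes, \cite{Dob26} obtains the independent-sample rate under Dobrushin's condition alone. Neither condition holds for a nondegenerate Gaussian sample unless it is independent, because a nonconstant conditional mean is unbounded and gives an influence of one.

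Truncation does not remove the difficulty. Let $X$ be centered Gaussian with covariance $\Gamma\otimes I_N$. Then $\langle X_i,X_j\rangle/N\to\Gamma_{ij}$ as $N\to\infty$. Whenever $\Gamma_{ij}\neq0$, the total variation distance between $P_{\{i,j\}}$ and $P_i\otimes P_j$ thus tends to one. The spectrum of the covariance, on the other hand, does not change with $N$.

\section{Main Result}

We first state the curvature assumption and define the coupling that replaces the classical exchange of examples. We then derive concentration inequalities from Wasserstein geometry, and finally state the error bounds.

\subsection{Definitions of Curvature and Alternating Walks}

\begin{Assumption}[Two-Sided Curvature]\label{ass}
The law $P$ has density $e^{-V}$ on $\R^{Nn}$, where $V$ is $C^2$ and $KI\preceq\nabla^2V\preceq LI$ for some $0<K\le L$. We call $\kappa=L/K$ the curvature ratio.
\end{Assumption}

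The lower bound is the $\mathrm{CD}(K,\infty)$ condition for $(\R^{Nn},|\cdot|,P)$. For a Gaussian sample, $\kappa$ can be taken to be the condition number of the joint covariance.

\begin{Remark}
The $X_i$ may be latent. Since $\F$ is arbitrary, the observed feature and label can be any measurable function of $X_i$, and additional coordinates can supply label noise. The observed examples may therefore be discrete or multimodal.
\end{Remark}

\begin{Remark}
The network autoregression $X=b+AX+\xi$, with standard Gaussian $\xi$ and $\|A\|_{\rm op}\le a<1$, has $\sqrt\kappa\le(1+a)/(1-a)$. No sparsity or row-sum bound is needed. A non-Gaussian example is
\[
V(x)=\sum_iU(x_i)+\sum_{i<j}w_{ij}W(x_i-x_j),
\]
with $KI\preceq\nabla^2U\preceq L_0I$, $0\preceq\nabla^2W\preceq I$ and $w_{ij}\ge0$. Here $L$ is $L_0$ plus the norm of the weighted graph Laplacian.
\end{Remark}

\begin{Definition}[Alternating Walk]\label{def:walk}
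For uniform signs $\sigma$, put $B_t=\{i:\sigma_i=(-1)^t\}$. An alternating walk of length $T$ is a random sequence $X^0,\dots,X^T$ such that, conditionally on $\sigma$, every $X^t$ has law $P$, and $X^{t-1}$ and $X^t$ agree on $B_t$.
\end{Definition}

Each pair $(X^t,\sigma)$ has the same law as $(X,\sigma)$, although the walk as a whole depends on $\sigma$. The examples changed in one step all have the same sign. Hence, for every $f$,
\begin{equation}\label{eq:step}
|\bar f(X^{t-1})-\bar f(X^t)|=|\bar f_\sigma(X^{t-1})-\bar f_\sigma(X^t)|.
\end{equation}
Summing over the steps gives
\begin{equation}\label{eq:cost}
\E\sup_{f\in\F}|\bar f(X^0)-\bar f(X^T)|\le2T\min\{\Rad_n(\F),\Rad_n^\circ(\F)\}.
\end{equation}
The centered complexity is allowed because the centering cancels in \eqref{eq:step}.

\subsection{McDiarmid-Type Concentration under Two-Sided Curvature}

For a law $Q$ on $(\R^N)^n$, write $H(Q)=\mathrm{KL}(Q\|P)$ and $H_B(Q)=\mathrm{KL}(Q_B\|P_B)$.

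\begin{Theorem}[Entropy Inequalities]\label{thm:entropy}
Under Assumption~\ref{ass}, let $\mathcal B$ be a partition of $[n]$ and let $\ln(dQ/dP)$ be bounded. Then
\begin{align}
\sum_{B\in\mathcal B}H_B(Q)&\le\kappa H(Q),\label{eq:sub}\\
H(Q)&\le\kappa\sum_{B\in\mathcal B}\big(H(Q)-H_{B^c}(Q)\big).\label{eq:tensor}
\end{align}
\end{Theorem}

Inequality \eqref{eq:tensor} is due to Ascolani, Lavenant and Zanella \cite{ALZ}, and the Gaussian case of \eqref{eq:sub} follows from \cite{CDP}. Appendix~\ref{app:entropy} derives both by the method of \cite{ALZ}, which transports one block at a time. It also proves the following consequences.

\begin{Corollary}[Concentration and Hypercontractivity]\label{cor}
Under Assumption~\ref{ass}, the following statements hold.
\begin{enumerate}
\item[(i)] If changing $x_i$ changes $F(x)$ by at most $c_i$, then for $u>0$,
\[
\Pr\big(F(X)-\E F(X)\ge u\big)\le\exp\Big(-\frac{2u^2}{\kappa\sum_ic_i^2}\Big).
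\]
\item[(ii)] If $|g|\le1$ and $|s|\le1$, then
\[
\ln\E\exp\Big(\frac{sn}{\kappa}\big(\bar g(X)-\mu g\big)\Big)\le\frac{s^2n}{\kappa}\,\mu|g|,
\qquad \mathrm{Var}\,\bar g(X)\le\frac{2\kappa}{n}\,\mu|g|.
\]
\item[(iii)] If $h$ is a function of $X_B$ and $p\ge2$, then $\|\E[h\mid X_{B^c}]\|_{pe^{1/\kappa}}\le\|h\|_p$.
\end{enumerate}
\end{Corollary}

Part (i) supplies the confidence term. The main task is to bound the expected error.

\subsection{Dimension-Free Error Bounds with Curvature-Dependent Complexity and Confidence Terms}

For Gaussian samples, all of Theorem~\ref{thm:iid} extends.

\begin{Theorem}[Symmetrization for Gaussian Samples]\label{thm:gauss}
Let $P$ be Gaussian and satisfy Assumption~\ref{ass}, and put $\tau=2\lceil\sqrt\kappa\rceil+2$. For every $N$ and every class $\F$,
\[
\tau^{-1}\Rad_n^\circ(\F)\le\E\,\Err(\F)\le\tau\min\{\Rad_n(\F),\Rad_n^\circ(\F)\}.
\]
With probability at least $1-\delta$,
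\[
\Err(\F)\le\underbrace{\tau\,\Rad_n(\F)}_{\text{Complexity term}}+\underbrace{\sqrt{\frac{\kappa\ln(1/\delta)}{2n}}}_{\text{Confidence term}}.
\]
\end{Theorem}

The proof is in Appendix~\ref{app:gauss}. It constructs an alternating walk of length $\lceil\sqrt\kappa\rceil+1$ whose endpoints are \emph{exactly} independent. Exactness matters because, in high dimension, a measurable function can detect any fixed residual correlation.

\begin{Remark}
Consider a stationary Gaussian linear system $X_{t+1}=AX_t+\xi_t$, normalized so that $X_t\sim\mathcal N(0,I_N)$. Suppose $\|A^q\|_{\rm op}\le1/4$ and $q$ divides $n$. On each residue class modulo $q$, the joint covariance is within $2\sum_{j\ge1}4^{-j}=2/3$ of the identity, so $\kappa\le5$. Averaging over the residue classes gives $\E\,\Err(\F)\le8\Rad_{n/q}(\F)$, with the complexity computed on every $q$-th state. For VC classes this is $O(\sqrt{dq/n})$. By comparison, when $A=aI$ and $q$ is minimal, the $\beta$-mixing coefficient stays bounded away from zero until $Na^{2t}$ falls below a constant. For $a\ge1/2$, blocking therefore needs gaps of order $q\ln N$.
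\end{Remark}

For general $V$ we use the Gibbs sampler as the alternating walk.

\begin{Theorem}[Error Bounds under Two-Sided Curvature]\label{thm:main}
Under Assumption~\ref{ass}, let $\F$ have pseudo-dimension at most $d$, and put $T=1+\lceil\kappa\ln(8d)\rceil$. For every $N$,
\begin{equation}\label{eq:mainA}
\E\,\Err(\F)\le\underbrace{2T\,\Rad_n(\F)}_{\text{Sample level}}+\underbrace{40\sqrt{\kappa/n}}_{\text{Distribution level}}.
\end{equation}
If $n\ge d$, then also
\begin{equation}\label{eq:mainB}
\E\,\Err(\F)\le\underbrace{C\sqrt{\frac{\kappa d}{n}}}_{\text{Leading term}}+\underbrace{C\,\frac{\kappa^2d\ln^2(2d)\ln(en/d)}{n}}_{\text{Remainder term}}.
\end{equation}
With probability at least $1-\delta$, both bounds hold for $\Err(\F)$ after adding $\sqrt{\kappa\ln(1/\delta)/(2n)}$.
\end{Theorem}

The proof is in Appendix~\ref{app:main}. After $T$ steps, the Gibbs sampler may still be almost singular to $P$. Nevertheless, its transition operator maps $L^2$ into $L^{16d}$, and this many moments allow chaining over all scales of the class.

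The two bounds serve different purposes. In \eqref{eq:mainA}, the dimension $d$ enters only through its logarithm, so norm-based estimates of $\Rad_n(\F)$ remain useful when $d$ exceeds $n$. In \eqref{eq:mainB}, the leading term is the rate of $n/\kappa$ independent examples. It dominates once $n$ exceeds $\kappa^3d$ by a factor polylogarithmic in $\kappa d$. As usual, the excess risk of any empirical risk minimizer is at most $2\Err(\F)$.

\section{Examples}

We test the theorems against two explicit constructions. The first determines the necessary dependence on $\kappa$, and the second examines the role of $L$. Both are verified in Appendix~\ref{app:examples}.

\subsection{Impact of the Curvature Ratio}

\begin{Proposition}\label{prop:lower}
Let $d,k,m$ be positive integers with $m\ge d$, and let $n=km$. There are a Gaussian sample with standard Gaussian marginals that satisfies Assumption~\ref{ass} with $\kappa=k+1$, and a class $\F$ of VC dimension $d$, such that
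\[
\E\,\Err(\F)\ge c\sqrt{\kappa d/n}\qquad\text{and}\qquad \E\,\Err(\F)\ge c\sqrt\kappa\,\Rad_n(\F).
\]
\end{Proposition}

The sample consists of $m$ random domains with $k$ examples each. Thus neither the upper bound in Theorem~\ref{thm:gauss} nor the leading term of \eqref{eq:mainB} can be improved by more than a constant.

\subsection{Impact of the Upper Curvature Bound}

Some normalization besides $K$ is plainly necessary, since rescaling the data changes $K$ and preserves VC dimension. It is natural to hope that fixing the marginals is enough. The next result rules this out.

\begin{Proposition}\label{prop:fail}
For every $n\ge3$ and $\eta\in(0,1)$ there are a dimension $N$, a nondegenerate Gaussian law $P$ that satisfies $\mathrm{CD}(1/3,\infty)$ and has all marginals equal to $\mathcal N(0,I_N)$, and a finite binary class $\F$ of VC dimension at most $C\ln n$, such that
\[
\Pr\big(\Err(\F)\ge1-\eta\big)\ge1-\eta.
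\]
\end{Proposition}

For this law, each fixed bounded function obeys Hoeffding's inequality with sample size $n/3$, by \cite{CDP}. Concentration of individual functions therefore cannot by itself yield Theorem~\ref{thm:main}.

\section{Conclusion}

Two-sided curvature of the joint law can replace independence in generalization bounds, at no cost in the dimension of the data. For Gaussian samples we obtain the full symmetrization theorem, with the optimal factor in its upper bound. For other strongly log-concave and log-smooth laws we obtain the optimal leading term for VC classes. Two questions about non-Gaussian laws remain. We do not know whether the remainder in \eqref{eq:mainB} is necessary, or whether \eqref{eq:mainA} holds with a factor depending only on $\kappa$.

\appendix

\section{Related Work}

\subsection{Generalization under Dependence}

The closest learning results are \cite{Yu,MR,DDDJ,Dob26}, discussed above. Their hypotheses cover many laws outside Assumption~\ref{ass}, so our theorems do not subsume them. Adams and Nobel \cite{AN} proved uniform convergence for VC classes along every stationary ergodic process, without a rate. Rakhlin, Sridharan and Tewari \cite{RST} allow arbitrary dependence, but compare with conditional risks and use sequential complexities, which need not vanish for VC classes. Arcones \cite{Arc} studied empirical processes of Gaussian sequences in fixed dimension under bracketing conditions.

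\subsection{Symmetrization and Functional Inequalities}

Bradley \cite{Bra} and Bryc and Smole\'nski \cite{BS} used random bipartitions and a maximal correlation below one to compare moments of a dependent scalar sum with those of its randomly signed version. Theorem~\ref{thm:gauss} obtains such a comparison in an arbitrary supremum norm. Its quarter-circle rotation between independent Gaussians is borrowed from the Maurey--Pisier argument \cite{Pis}. The new step is to realize the rotation by moves that freeze half of the sample and preserve its law. The duality between entropy inequalities and H\"older-type inequalities is from \cite{CC}, and the proof of Corollary~\ref{cor}(i) is Herbst's argument \cite{BLM}.

\section{Wasserstein Geometry and Covering Numbers}

We use the following published results. Here $W_2$ is the quadratic Wasserstein distance.
\begin{enumerate}
\item[(F1)] \emph{Transport inequality} \cite{OV,LV}. If $\nabla^2V\succeq KI$ with $K>0$, then $W_2^2(Q,P)\le2H(Q)/K$.
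\item[(F2)] \emph{Regularity of optimal maps} (Caffarelli's theory, in the form of \cite{CF}). Let two laws on Euclidean space have finite second moments and everywhere positive, locally H\"older densities. Their optimal transport map is a $C^1$ diffeomorphism $\nabla\varphi$ with $\nabla^2\varphi\succ0$.
\item[(F3)] \emph{Haussler's bound} \cite{Hau}. A $[0,1]$-valued class of pseudo-dimension at most $d$ contains, for $0<\epsilon\le1$, an $\epsilon$-net in $L^1(\mu)$ of size at most $e(d+1)(2e/\epsilon)^d\le(32/\epsilon)^d$.
\item[(F4)] \emph{Sauer's lemma}. A binary class of VC dimension at most $d$ has at most $(en/d)^d$ restrictions to any $n\ge d$ points.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:entropy} and Corollary~\ref{cor}}\label{app:entropy}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
We may assume that $dQ/dP$ is smooth. Indeed, it can be approximated in $L^1(P)$ by smooth densities bounded uniformly away from zero and infinity. The marginal densities, being conditional expectations, also converge in $L^1$, and so all the entropies converge.

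Let $(\nu_0,\nu_1)$ be either $(P,Q)$ or $(Q,P)$. Let $\nabla\varphi$ be the map from $\nu_0$ to $\nu_1$ in (F2), and put $v=\nabla\varphi-\mathrm{id}$ and $M=\nabla^2\varphi$. Write $v_B$ for $v$ with the coordinates outside $B$ set to zero. For $t\in(0,1]$, let
\[
\Phi_B(x)=x+tv_B(x),\qquad \nu^B=(\Phi_B)_\#\nu_0.
\]
The map $\Phi_B$ fixes $x_{B^c}$ and acts on $x_B$ as the gradient of a strictly convex function. It is therefore injective, and its Jacobian determinant is $J_B=\det((1-t)I+tM_{BB})>0$. Changing variables gives
\begin{equation}\label{eq:cov}
\ln\frac{d\nu^B}{dP}(\Phi_B(x))-\ln\frac{d\nu_0}{dP}(x)=V(x+tv_B)-V(x)-\ln J_B.
\end{equation}
The upper and then the lower Hessian bound give
\begin{align*}
\sum_B\big(V(x+tv_B)-V(x)\big)&\le t\langle\nabla V(x),v\rangle+\tfrac12Lt^2|v|^2\\
&\le t\big(V(x+v)-V(x)\big)+\tfrac12t(Lt-K)|v|^2.
\end{align*}
Concavity of $\ln\det$ and Fischer's inequality $\det M\le\prod_B\det M_{BB}$ give $\sum_B\ln J_B\ge t\ln\det M$. By the change of variables for $\nabla\varphi$ itself, the sum of \eqref{eq:cov} over $B$ is thus at most
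\[
t\Big(\ln\frac{d\nu_1}{dP}(\nabla\varphi(x))-\ln\frac{d\nu_0}{dP}(x)\Big)+\tfrac12t(Lt-K)|v|^2.
\]
This function is $\nu_0$-integrable, and each left side of \eqref{eq:cov} has integrable negative part. Integration yields
\begin{equation}\label{eq:block}
\sum_B\big(H(\nu^B)-H(\nu_0)\big)\le t\big(H(\nu_1)-H(\nu_0)\big)+\tfrac12t(Lt-K)W_2^2(\nu_0,\nu_1).
\end{equation}

Take $(\nu_0,\nu_1)=(P,Q)$ and $t=1$. The marginal of $\nu^B$ on $B$ is $Q_B$, so $H_B(Q)\le H(\nu^B)$. By (F1), the right side of \eqref{eq:block} is at most $\kappa H(Q)$. This proves \eqref{eq:sub}.

Take $(\nu_0,\nu_1)=(Q,P)$ and $t=1/\kappa$. The marginal of $\nu^B$ on $B^c$ is $Q_{B^c}$, so $H_{B^c}(Q)\le H(\nu^B)$. The right side of \eqref{eq:block} equals $-H(Q)/\kappa$. This proves \eqref{eq:tensor}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(i) Put $\psi(s)=\ln\E e^{s(F-\E F)}$ and $Q\propto e^{sF}P$ for $s>0$, so that $H(Q)=s\psi'(s)-\psi(s)$. By the chain rule, $H(Q)-H_{\{i\}^c}(Q)$ is an average of relative entropies between conditional laws of $X_i$. Each is the entropy of an exponential tilt by a variable of range at most $c_i$. Such a variable has variance at most $c_i^2/4$ under every law, so the entropy is at most $\int_0^s uc_i^2/4\,du=s^2c_i^2/8$. Now \eqref{eq:tensor} gives $(\psi(s)/s)'\le\kappa\sum_ic_i^2/8$. Hence $\psi(s)\le\kappa s^2\sum_ic_i^2/8$, and Chernoff's bound proves (i).

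For the other parts, suppose that $\sum_BH_B(Q)\le rH(Q)$ for all $Q$ as in Theorem~\ref{thm:entropy}. Given bounded functions $\phi_B$ of $X_B$, take $Q\propto e^{\sum_B\phi_B/r}P$. The Gibbs variational principle gives
\begin{equation}\label{eq:dual}
\ln\E e^{\sum_B\phi_B/r}=\frac1r\sum_B\E_Q\phi_B-H(Q)\le\frac1r\sum_B\big(\E_Q\phi_B-H_B(Q)\big)\le\frac1r\sum_B\ln\E e^{\phi_B}.
\end{equation}

(ii) By \eqref{eq:sub}, we may use singletons, $r=\kappa$ and $\phi_i=s(g(X_i)-\E g(X_i))$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\ln\E e^{\phi_i}\le s^2\E|g(X_i)|$. This proves the first inequality. Expanding it at $s=0$ proves the second.

(iii) For the partition $\{B,B^c\}$, inequality \eqref{eq:tensor} allows $r=2-1/\kappa$. After a limiting argument, \eqref{eq:dual} reads $\E[h_1(X_B)h_2(X_{B^c})]\le\|h_1\|_r\|h_2\|_r$ for nonnegative $h_1,h_2$. By duality, $\|\E[h_1\mid X_{B^c}]\|_{r/(r-1)}\le\|h_1\|_r$. Applying this to $h_1=|h|^{p/r}$ and using Jensen's inequality gives $\|\E[h\mid X_{B^c}]\|_{p/(r-1)}\le\|h\|_p$. Finally, $1/(r-1)\ge e^{1/\kappa}$, with $1/0=\infty$.
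\end{proof}

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

\begin{proof}
Put $s=\lceil\sqrt\kappa\rceil$, $T=s+1$ and $\theta=\pi/(2s)$. Fix $\sigma$, and let $I=\{i:\sigma_i=1\}$ and $J=I^c$.

(1) \emph{Canonical coordinates.} Center and whiten $X_I$ and $X_J$ separately, and take a singular value decomposition of their cross-covariance. This gives invertible affine coordinates $(u_k)$ for $X_I$ and $(v_k)$ for $X_J$. Pad the shorter list with independent standard normal variables. The pairs $(u_k,v_k)$ are then independent, and each consists of two jointly Gaussian standard normal variables with some correlation $\rho_k\ge0$. A padded pair has $\rho_k=0$.

For any other pair, $u_k+v_k$ and $u_k-v_k$ are affine functions of $X$ whose coefficient vectors have equal Euclidean length, because $I$ and $J$ are disjoint. The ratio of their variances is therefore at most $\kappa$. Thus $(1+\rho_k)/(1-\rho_k)\le\kappa$, and
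\[
\rho_k\le\frac{\kappa-1}{\kappa+1}=\cos\big(2\arctan\kappa^{-1/2}\big)\le\cos\theta.
\]
The last step uses $\arctan x\ge\pi x/4$ on $[0,1]$.

(2) \emph{A walk for one pair.} Let $\rho=\rho_k$, and choose $\beta\in[0,1]$ with $\beta\cos\theta=\rho$. Take independent standard normal variables $a,b,g_0,\dots,g_{T+1}$, and set
\begin{align*}
w_t&=\sqrt\beta\,\big(a\cos((t-1)\theta)+b\sin((t-1)\theta)\big)+\sqrt{1-\beta}\,g_t\qquad(1\le t\le T),\\
w_0&=\rho w_1+\sqrt{1-\rho^2}\,g_0,\\
w_{T+1}&=\rho w_T+\sqrt{1-\rho^2}\,g_{T+1}.
\end{align*}
Every $w_t$ is standard normal, and consecutive terms have correlation $\rho$. Since $(T-1)\theta=\pi/2$, the pair $(w_0,w_1)$ depends only on $(a,g_0,g_1)$, while $(w_T,w_{T+1})$ depends only on $(b,g_T,g_{T+1})$. As $T\ge2$, these two pairs are independent.

(3) \emph{A walk for the sample.} Perform step (2) independently for every $k$. Define $X^t$ by letting $u_k$ be the even-indexed member of $(w_t,w_{t+1})$ and $v_k$ the odd-indexed member, then discarding the padding. Each $X^t$ has law $P$. The samples $X^{t-1}$ and $X^t$ share the variables $w_t$, so they agree on $I$ for even $t$ and on $J$ for odd $t$. This is an alternating walk, and $X^0$ and $X^T$ are independent given $\sigma$.

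(4) \emph{Conclusion.} Jensen's inequality and \eqref{eq:cost} give
\[
\E\,\Err(\F)\le\E\sup_f|\bar f(X^0)-\bar f(X^T)|\le2T\min\{\Rad_n(\F),\Rad_n^\circ(\F)\}.
\]
Reading \eqref{eq:step} in the other direction gives
\[
\Rad_n^\circ(\F)\le\E\sup_f|\bar f_\sigma(X^0)-\bar f_\sigma(X^T)|\le\sum_{t=1}^T\E\sup_f|\bar f(X^{t-1})-\bar f(X^t)|\le2T\,\E\,\Err(\F).
\]
We have $2T=\tau$. The confidence term follows from Corollary~\ref{cor}(i) with $c_i=1/n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $X^0=X$. Obtain $X^t$ from $X^{t-1}$ by keeping the examples in $B_t$ and redrawing the others from their conditional law under $P$. This is an alternating walk. For a bounded function $g$ on $\R^N$, define
\[
\mathcal Mg=\E[\bar g(X^T)\mid X,\sigma].
\]
This is the risk of $g$ under a random distribution whose mean is $\mu$. The next lemma controls the distribution-level error.

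\begin{Lemma}\label{lem:smooth}
Let $\G$ be a countable class of $[0,1]$-valued functions. Suppose that, for every $\epsilon\in(0,1]$, it has an $\epsilon$-net in $L^1(\mu)$ consisting of at most $(64/\epsilon)^{2d}$ functions with values in $[0,1]$. Then
\[
\E\sup_{g\in\G}|\mathcal Mg-\mu g|\le40\sqrt{\kappa/n}.
\]
\end{Lemma}

\begin{proof}
Fix $\sigma$, and let $\Pi_B$ denote conditional expectation given $X_B$. Then
\[
\mathcal Mg-\mu g=\Pi_{B_1}\cdots\Pi_{B_T}(\bar g-\mu g).
\]
The operator $\Pi_{B_T}$ contracts $L^2$. Each remaining operator acts on a function of the complementary block, so it multiplies the exponent by $e^{1/\kappa}$, by Corollary~\ref{cor}(iii). Since $2e^{(T-1)/\kappa}\ge16d$, Corollary~\ref{cor}(ii) gives, for $|g|\le1$,
\begin{equation}\label{eq:moment}
\|\mathcal Mg-\mu g\|_{16d}\le\sqrt{2\kappa\,\mu|g|/n}.
\end{equation}

Let $\pi_0g=0$. For $k\ge1$, let $\pi_kg$ be a nearest point in the $2^{-k}$-net. The difference $\pi_{k+1}g-\pi_kg$ has $L^1(\mu)$ norm at most $2^{1-k}$ and ranges over a set $\Delta_k$ of at most $2^{2d(2k+13)}$ functions. By \eqref{eq:moment}, $(\mathcal M-\mu)\pi_kg$ converges to $(\mathcal M-\mu)g$ in $L^{16d}$. As $\G$ is countable, almost surely
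\[
\sup_{g\in\G}|\mathcal Mg-\mu g|\le\sum_{k\ge0}\max_{h\in\Delta_k}|\mathcal Mh-\mu h|.
\]
The expected maximum of $M$ nonnegative variables is at most $M^{1/p}$ times their largest $L^p$ norm. With $p=16d$, the expectation of the right side is therefore at most
\[
\sum_{k\ge0}2^{(2k+13)/8}\cdot2^{1-k/2}\sqrt{\kappa/n}=\frac{2^{21/8}}{1-2^{-1/4}}\sqrt{\kappa/n}\le40\sqrt{\kappa/n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:mainA}]
Split the error as
\[
\bar f(X)-\mu f=\underbrace{\E[\bar f(X^0)-\bar f(X^T)\mid X,\sigma]}_{\text{Term}_A}+\underbrace{\mathcal Mf-\mu f}_{\text{Term}_B}.
\]
Jensen's inequality and \eqref{eq:cost} give $\E\sup_f|\text{Term}_A|\le2T\Rad_n(\F)$. Lemma~\ref{lem:smooth} applies to $\F$ by (F3) and bounds $\E\sup_f|\text{Term}_B|$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:mainB}]
For $u\in[0,1]$, the class $\F_u=\{\mathbf 1\{f>u\}:f\in\F\}$ has VC dimension at most $d$, and $\Err(\F)\le\int_0^1\Err(\F_u)\,du$. We may thus assume that $\F$ is binary. We may also assume $n\ge\kappa d$, since $\Err(\F)\le1$.

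Put $m=\lceil\log_2(n/(\kappa d))\rceil$. By (F3), choose $2^{-k}$-nets inside $\F$ of size at most $2^{d(k+5)}$, with a single element for $k=0$. Let $\pi_kf$ be a nearest point, and let $\G=\{|f-\pi_mf|:f\in\F\}$. Then
\begin{equation}\label{eq:split}
\Err(\F)\le\Err(\pi_m\F)+\sup_{g\in\G}\bar g(X)+2^{-m},\qquad 2^{-m}\le\kappa d/n.
\end{equation}

(1) \emph{The net.} Consider $M$ functions $h$ with $|h|\le1$ and $\mu|h|\le v$, and put $b=\kappa\ln(2M)/n$. Corollary~\ref{cor}(ii) and the exponential maximal inequality give
\[
\E\max_h|\bar h(X)-\mu h|\le\inf_{0<s\le1}(b/s+sv)\le2\sqrt{bv}+2b.
\]
Apply this to the differences $\pi_{k+1}f-\pi_kf$, with $M\le2^{d(2k+11)}$ and $v=2^{1-k}$, and sum over $k<m$. The single function $\pi_0f$ contributes at most $\sqrt{2\kappa/n}$. Since $m^2\le C\sqrt{n/(\kappa d)}$, we obtain
\begin{equation}\label{eq:net}
\E\,\Err(\pi_m\F)\le C\sqrt{\kappa d/n}+C\kappa dm^2/n\le C\sqrt{\kappa d/n}.
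\end{equation}

(2) \emph{The remainder.} With the convention $0/0=0$, define
\[
Z_t=\sup_{g\in\G}\frac{|\bar g_\sigma(X^t)|}{\sqrt{\bar g(X^t)}}.
\]
Given $X^t$, the signs are uniform. By (F4), the binary class $\G$ has at most $M=(en/d)^{2d}$ restrictions to $X^t$. Hoeffding's inequality and a union bound give $\Pr(Z_t^2>u)\le2Me^{-nu/2}$. Hence
\[
\E Z_t^2\le\frac{2(1+\ln(2M))}{n}\le\frac{Cd\ln(en/d)}{n}.
\]
For $g\in\G$, write $a_t=\bar g(X^t)$. Identity \eqref{eq:step} gives $|a_{t-1}-a_t|\le Z_{t-1}\sqrt{a_{t-1}}+Z_t\sqrt{a_t}$, and therefore $|\sqrt{a_{t-1}}-\sqrt{a_t}|\le Z_{t-1}+Z_t$. With $S=\sum_{t=1}^T(Z_{t-1}+Z_t)$, it follows that
\[
\bar g(X)\le2\bar g(X^T)+2S^2\qquad\text{for all }g\in\G.
\]
Take the conditional expectation given $(X,\sigma)$, then the supremum over $g$, and then the expectation. This gives
\[
\E\sup_{g\in\G}\bar g(X)\le2\,\E\sup_{g\in\G}\mathcal Mg+CT^2d\ln(en/d)/n.
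\]
The functions $|f'-f''|$, with $f',f''$ in an $\epsilon/2$-net of $\F$, form an $\epsilon$-net of $\G$ of size at most $(64/\epsilon)^{2d}$. Also $\mu g\le2^{-m}$ on $\G$. Lemma~\ref{lem:smooth} therefore gives $\E\sup_g\mathcal Mg\le2^{-m}+40\sqrt{\kappa/n}$.

Combining these estimates with \eqref{eq:split}, \eqref{eq:net} and $T\le C\kappa\ln(2d)$ proves \eqref{eq:mainB}. The high-probability statements follow from Corollary~\ref{cor}(i).
\end{proof}

\section{Details of the Examples}\label{app:examples}

\subsection{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
Take independent standard Gaussian vectors $Z_a,G_{aj}\in\R^d$ for $a\le m$ and $j\le k$. The examples are $X_{aj}=(Z_a+G_{aj})/\sqrt2$. Each is standard Gaussian, and the joint covariance has its eigenvalues in $[1/2,(k+1)/2]$.

Let $\F$ consist of the functions $f_w(x)=\mathbf 1\{\langle w,x\rangle>0\}$ with $w\in\mathbb Q^d\setminus\{0\}$. Its VC dimension is $d$, and $\mu f_w=1/2$. Put $\bar Z=\frac1m\sum_aZ_a$ and $w=\bar Z/|\bar Z|$. Given $\bar Z$, the variable $\langle w,Z_a+G_{aj}\rangle$ is normal with mean $|\bar Z|$ and variance $2-1/m$. Almost surely none of these variables vanishes, so a rational vector near $w$ labels the sample in the same way. With $\Phi$ the standard normal distribution function,
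\[
\E\,\Err(\F)\ge\E\,\Phi\big(|\bar Z|/\sqrt2\big)-\tfrac12.
\]
The variable $m|\bar Z|^2$ is $\chi^2_d$, so by the Paley--Zygmund inequality it exceeds $d/2$ with probability at least $1/12$. Since $d\le m$, the right side is at least $c\sqrt{d/m}=c\sqrt{kd/n}$. Both claims follow from $k\ge\kappa/2$ and $\Rad_n(\F)\le C\sqrt{d/n}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fail}}

\begin{proof}
We arrange that any two examples reveal the relevant parts of all earlier examples, while every example is only weakly correlated with what it helps to reveal.

(1) \emph{The sample.} We construct vectors $Y_1,\dots,Y_n$ whose coordinates are divided into the same levels $1,\dots,n$. Write $Y_i^{\le\ell}$ for the first $\ell$ levels. Level $1$ is a single standard normal coordinate, independent across examples.

For $\ell\ge2$, let $S_\ell=(Y_k^{\le k})_{k<\ell}$, which has already been defined. Level $\ell$ has one slot of length $\dim S_\ell$ for each $j>\ell$. In slot $j$, example $\ell$ carries a fresh standard Gaussian vector $G_{\ell j}$, and example $j$ carries $G_{\ell j}+\gamma S_\ell$. Every other example carries its own fresh standard Gaussian vector.

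At $\gamma=0$, each $Y_i$ is standard Gaussian and each underlying normal variable appears at most twice. The joint covariance then has norm at most $2$. For small $\gamma>0$, let $X_i=A_iY_i$, where $A_i$ is the inverse of the lower triangular Cholesky factor of $\mathrm{Cov}(Y_i)$. Each $X_i$ is standard Gaussian, and by continuity $\mathrm{Cov}(X)\preceq3I$. By triangularity, $X_i^{\le\ell}$ and $Y_i^{\le\ell}$ determine each other linearly. Consequently, for $2\le i<j\le n$,
\begin{equation}\label{eq:decode}
(X_k^{\le k})_{k<i}\text{ is a linear function of }(X_i^{\le i},X_j^{\le i}).
\end{equation}

(2) \emph{The class.} We choose successively finer finite Borel partitions $\mathcal P_1,\dots,\mathcal P_n$ of $\R^N$, where $\mathcal P_i$ depends only on the first $i$ levels. Write $\mathcal P_i(x)$ for the cell containing $x$. Choose $\mathcal P_1$ so that every cell has $\mu$-measure at most $\eta/n$.

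Suppose that $\mathcal P_1,\dots,\mathcal P_{i-1}$ are fixed. By \eqref{eq:decode} and martingale convergence, we can choose $\mathcal P_i$ so fine that the following holds for every $j>i$. Outside an event of probability $\eta/(2n^2)$, the tuple $(\mathcal P_k(X_k))_{k<i}$ equals a fixed function of $(\mathcal P_i(X_i),\mathcal P_i(X_j))$. Since $\mathcal P_j$ refines $\mathcal P_i$, we may regard this function as a map $D_{ij}$ on $\mathcal P_i\times\mathcal P_j$.

Call $(C_1,\dots,C_n)\in\prod_i\mathcal P_i$ \emph{consistent} if $D_{ij}(C_i,C_j)=(C_1,\dots,C_{i-1})$ for all $2\le i<j\le n$. Let $\F$ consist of the indicators of $\bigcup_iC_i$ over consistent tuples. Every $f\in\F$ has $\mu f\le\eta$. With probability at least $1-\eta/2$, the tuple $(\mathcal P_i(X_i))_i$ is consistent. In that case some $f\in\F$ equals one on the whole sample, and $\Err(\F)\ge1-\eta$.

(3) \emph{The VC dimension.} Fix a set of $D$ points and a consistent tuple. If at least two of its cells meet the set, let $i<j$ be the two largest such indices. These indices, together with one point in $C_i$ and one in $C_j$, determine $C_i$ and $C_j$. By consistency they also determine every $C_k$ with $k<i$, and hence the restriction of $f$ to the set. Counting also the cases of one cell and no cell, there are at most $n^2D^2+nD+1$ restrictions. If the set is shattered, this number is at least $2^D$, which forces $D\le C\ln n$.

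(4) \emph{Nondegeneracy.} Replace $X$ by $\sqrt{1-\epsilon^2}\,X+\epsilon G$, where $G$ is an independent standard Gaussian vector. The marginals are unchanged. The covariance is now positive definite and still at most $3I$, so the law satisfies $\mathrm{CD}(1/3,\infty)$. By $L^2$-continuity of the Ornstein--Uhlenbeck semigroup, for small $\epsilon$ all the cells $\mathcal P_i(X_i)$ are unchanged with probability at least $1-\eta/2$. Together with step (2), this proves the claim.
\end{proof}

\end{document}
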